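# Minimax Constraint Violation on the Simplex under Sequentially Bounded Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization on the probability simplex in $\mathbb R^d$ with i.i.d. equality and inequality constraints. Wei, Yu and Neely obtained $O(\sqrt T)$ regret and violation when the static program of every time window of length $\sqrt T$ has bounded Lagrange multipliers. Their constants also depend on an error bound for the dual function. We determine what the multiplier bound gives by itself, for algorithms with $O(\sqrt{T\log d})$ expected regret.

Consider affine constraints, a fixed dimension $d\ge66$ and a fixed multiplier bound, which may be zero. For windows of length $\sqrt T$, the minimax expected violation is $\Theta(\sqrt{T\log T})$, as it is with no multiplier assumption. The best single window length gives $\Theta(\sqrt{T\log\log T})$. The best $p$ lengths give $\Theta(\sqrt{T\log^{(p+1)}T})$, where $\log^{(j)}$ is the $j$-fold logarithm. Hence $\log^*T-O(1)$ well-chosen lengths are necessary and sufficient for $O(\sqrt T)$ violation.

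For convex constraints, objectives that may depend on past constraint samples, and $T^4\le d\le e^{\sqrt T}$, the minimax violation is $\Theta(\sqrt{T\log d\,\log T})$. This remains true when the multipliers of all windows of all lengths vanish.

## 1 Introduction

In online convex optimization, a decision maker picks $\mu^t$ from a convex set in each slot $t=1,\dots,T$ and then sees a convex objective $f^t$. Regret is the excess of the total cost over that of the best fixed decision. Gradient descent keeps it at $O(\sqrt T)$ (Zinkevich, 2003). On the probability simplex in $\mathbb R^d$, mirror descent attains the optimal order $\sqrt{T\log d}$.

In the constrained problem, constraint functions are also revealed after each decision, and their cumulative violation must be small. Mannor et al. (2009) showed that regret and violation cannot both be sublinear if the constraints are arbitrary and the benchmark is feasible only on average. Mahdavi et al. (2012) treated fixed constraints. For i.i.d. constraints, H. Yu et al. (2017) obtained $O(\sqrt T)$ regret and violation under the Slater condition.

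Two recent works remove regularity assumptions for one inequality constraint in Euclidean geometry. K. Yu et al. (2026) obtain $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ violation. In a model with noisy constraint observations, Aggarwal (2026) improves the violation to $O(\sqrt{T\log T})$ and proves a matching lower bound. That lower bound uses an instance whose multipliers are at least of order $\sqrt{T/\log T}$, so it does not cover bounded multipliers.

Bounded multipliers are the assumption proposed by Wei, Yu and Neely (2019), and unlike the Slater condition it permits equality constraints. Their *sequential existence of Lagrange multipliers* (SELM) bounds the multipliers of the static program formed from any $\sqrt T$ consecutive objectives. They prove $O(\sqrt T)$ violation, and $O(\sqrt T\log(Td))$ for an entropic method on the simplex. Both theorems also assume uniform constants in an error bound for the dual functions. We ask *how small the violation can be when only the multipliers are bounded, and on which windows they should be bounded.*

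### 1.1 Contributions

We impose SELM with bound $B$ for an arbitrary set of window lengths and require regret $O(\sqrt{T\log d})$. For affine constraints, $66\le d\le e^T$ and $B\le T$, a single length $k$ gives minimax violation of order
$$
\sqrt{T\log\frac{d(2+B)T}{k}+k\log T}.
$$
The best choice of $p$ lengths gives order
$$
\sqrt{T\big(\log d+\log(2+B)+\log^{(p+1)}T\big)}.
$$
The lower bounds need only one constraint, of either type, and linear objectives fixed in advance. Short windows are uninformative because random fluctuations can hide a steady advantage of a possibly infeasible decision. Long windows are uninformative because they end too late. The matching algorithm uses the multiplier bound to test its own confidence sets.

For convex constraints and history-dependent objectives, the logarithms of $d$ and $T$ multiply. When $T^4\le d\le e^{\sqrt T}$, we prove the lower bound $\Omega(\sqrt{T\log d\log T})$ with all multipliers equal to zero. A primal-dual mirror descent attains it without any multiplier assumption, equality constraints included. At $d=T^4$ this rate is $\sqrt T\log T$, whereas affine constraints allow $\sqrt{T\log T}$.

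### 1.2 Notation

Logarithms are natural and $[T]=\{1,\dots,T\}$. A *window* is a nonempty set of consecutive slots in $[T]$. We write $\log^{(j)}$ for the $j$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*T$ for the least $j$ with $\log^{(j)}T=1$. The symbol $\nabla$ denotes a measurably chosen subgradient. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Problem Formulation and Algorithms

### 2.1 Basic definitions

Let $\Delta$ be the probability simplex in $\mathbb R^d$, with $d\ge3$. Put
$$
s=1+1/\log d,\qquad R=e^2\log d,\qquad \omega(\mu)=\tfrac R2\|\mu\|_s^2 .
$$
The function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex for $\|\cdot\|_s$ (Ball et al., 1994), and $\|\cdot\|_1\le e\|\cdot\|_s$. Its gradient is nonnegative on $\Delta$, where $\|\cdot\|_s\le1$. The Bregman divergence $D$ of $\omega$ therefore satisfies
$$
\tfrac12\|u-\mu\|_1^2\le D(u,\mu)\le R\qquad(u,\mu\in\Delta).
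$$

We use the standard mirror step inequality (Nemirovski et al., 2009). Let $W\subseteq\Delta$ be closed and convex, let $\mu\in\Delta$, and let $\mu'$ minimize $\langle v,\cdot\rangle+\alpha D(\cdot,\mu)$ over $W$. Then
$$
\langle v,\mu-u\rangle\le\alpha\big(D(u,\mu)-D(u,\mu')\big)+\frac{\|v\|_\infty^2}{2\alpha}\qquad(u\in W).\tag{1}
$$

### 2.2 Problem formulation

Let $\gamma^1,\gamma^2,\dots$ be i.i.d. samples. The constraint function in slot $t$ is $a^t=a(\cdot,\gamma^t):\Delta\to\mathbb R^{L+M}$, and its mean is $\bar a$. The first $L$ coordinates are convex and represent inequalities. The last $M$ are affine and represent equalities. An instance is *affine* if all coordinates are affine.

Put $\mathcal K=\mathbb R_+^L\times\mathbb R^M$ and
$$
\nu(x)=\max\{\langle\lambda,x\rangle:\lambda\in\mathcal K,\ \|\lambda\|_2\le1\}.
$$
This is the Euclidean norm of $x$ after its first $L$ entries are replaced by their positive parts. It is convex, subadditive and 1-Lipschitz.

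The convex objective $f^t$ is a deterministic function of $\gamma^1,\dots,\gamma^{t-1}$. The objectives are *oblivious* if they do not depend on the samples.

**Assumption 1 (Boundedness and feasibility).** For all $t$ and $\mu\in\Delta$,
$$
\|\nabla f^t(\mu)\|_\infty\le1,\qquad \|a^t(\mu)\|_2\le1,\qquad \sum_i\|\nabla a^t_i(\mu)\|_\infty^2\le1 .
$$
The set $\mathcal X=\{\mu\in\Delta:\nu(\bar a(\mu))=0\}$ is nonempty.

This assumption is in force throughout. In particular, $f^t$ varies by at most 2 on $\Delta$. An algorithm may be randomized, knows $T$, and observes the functions $f^t$ and $a^t$ after choosing $\mu^t$. With $F_I=\sum_{t\in I}f^t$, define
$$
\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^Tf^t(\mu^t)-\min_{\mathcal X}F_{[T]}\Big],\qquad
\mathrm{Vio}=\mathbb E\,\nu\Big(\sum_{t=1}^T\bar a(\mu^t)\Big).
$$

### 2.3 Sequential existence of Lagrange multipliers

The dual function of a window $I$ is
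$$
q_I(\lambda)=\min_{\mu\in\Delta}\big\{F_I(\mu)/|I|+\langle\lambda,\bar a(\mu)\rangle\big\},\qquad\lambda\in\mathcal K .
$$
Its maximizers are the *multipliers* of $I$. Let $\mathcal S\subseteq[T]$ and $B\ge0$ be known to the algorithm.

**Assumption 2 (SELM$(\mathcal S,B)$).** Almost surely, every window whose length belongs to $\mathcal S$ has a multiplier, and all its multipliers have Euclidean norm at most $B$.

Wei et al. use $\mathcal S=\{\sqrt T\}$. The choice $\mathcal S=\emptyset$ imposes nothing. Since $\Delta$ is compact, the minimax theorem gives $\sup q_I=\min_{\mathcal X}F_I/|I|$. Assumption 2 thus implies
$$
\min_{\mathcal X}F_I\le F_I(\mu)+B|I|\,\nu(\bar a(\mu))\qquad(\mu\in\Delta,\ |I|\in\mathcal S).\tag{2}
$$

Our rates are expressed through the following quantities, defined for $n\in[T]$:
$$
k(n)=\max\big(\{1\}\cup(\mathcal S\cap[n])\big),\qquad
y_n=\frac{(2+B)T}{k(n)},\qquad
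\Psi=\max_{n\in[T]}\frac nT\log y_n .
$$

### 2.4 Online mirror descent with restarts

Mirror descent over an optimistic estimate of the feasible set is a familiar method; see, for example, Stradi et al. (2026). Algorithm 1 adds a test derived from (2). The test limits the regret incurred when the estimate is wrong, which permits much narrower confidence sets.

**Algorithm 1.** Set
$$
\alpha=\sqrt{T/(2R)},\qquad \Gamma=\sqrt{2RT}+2,\qquad r_n=\sqrt{32\log(6dy_n^3)/n}.
$$
Let $f^0=0$ and $\mu^0\in\Delta$. Time is divided into *runs*, and the first run starts in slot 1.

Within a run, put $\hat a_1=0$. For $2^j<n\le2^{j+1}$, let $\hat a_n$ be the average of the first $2^j$ constraint functions of the run. Put $W_n=\{\mu\in\Delta:\nu(\hat a_n(\mu))\le r_n\}$. If $t$ is the $n$th slot of its run:

1. Choose $\mu^t$ to minimize $\langle\nabla f^{t-1}(\mu^{t-1}),\mu\rangle+\alpha D(\mu,\mu^{t-1})$ over $W_n$.
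2. Observe $f^t$ and $a^t$. For each $k\in\mathcal S\cap[n]$, let $I$ consist of the last $k$ slots and test whether
$$
\sum_{t'\in I}f^{t'}(\mu^{t'})\le\Gamma+\min_{\mu\in\Delta}\big\{F_I(\mu)+Bk\big(\nu(\hat a_n(\mu))+r_n\big)\big\}.\tag{3}
$$
3. If $t<T$, and either a test fails or $W_{n+1}=\emptyset$, start a new run in slot $t+1$.

## 3 Main results

Fix $K\ge1$. Let $V^*(\mathcal S,B)$ be the infimum of all $V$ for which some algorithm has
$$
\mathrm{Reg}\le K\sqrt{T\log d},\qquad \mathrm{Vio}\le V
$$
on every affine instance satisfying SELM$(\mathcal S,B)$.

**Theorem 1.** *There is an absolute constant $K_0\ge1$ with the following property. If $K\ge K_0$, $66\le d\le e^T$, $0\le B\le T$ and $\mathcal S\subseteq[T]$, then*
$$
c\sqrt{\frac{T(\log d+\Psi)}{\log(2K)}}\le V^*(\mathcal S,B)\le C\sum_{n=1}^T\sqrt{\frac{\log(dy_n)}n}\le 2C(|\mathcal S|+1)\sqrt{T(\log d+\Psi)} .
$$
*The lower bound holds already for oblivious linear objectives and one constraint, which may be either an equality or an inequality. Algorithm 1 attains the upper bound, even for the larger quantity $\mathbb E\sum_t\nu(\bar a(\mu^t))$.*

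**Corollary 1.** *Under the hypotheses of Theorem 1, with implied constants depending only on $K$:*

*(a) For every $k\in[T]$,*
$$
V^*(\{k\},B)\asymp\sqrt{T\log\big(d(2+B)T/k\big)+k\log T}.
$$

*(b) For every integer $p\ge0$,*
$$
\min_{|\mathcal S|\le p}V^*(\mathcal S,B)\asymp\sqrt{T\big(\log d+\log(2+B)+\log^{(p+1)}T\big)}.
$$

*In particular, for fixed $d,B,K$, some set of at most $p$ lengths permits $O(\sqrt T)$ violation if and only if $p\ge\log^*T-O(1)$.*

The corollary is proved in the Supplement (Section 6.3).

**Remark 1.** Theorem 1 does not contradict Wei et al. Their violation bound contains $1/\bar c$, where $\bar c$ is a uniform lower bound on the rate at which the dual functions decrease far from their maximizers. The instances below have $\bar c\le1/(8T)$. Our result shows that no algorithm can remove this dependence while keeping both bounds at $O(\sqrt T)$.

Their version of SELM also asks for nonempty bounded multiplier sets on all windows, and our instances have them. Their windows of length $k$ may extend past $T$. Continuing the objectives with period $k$ covers this convention.

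### 3.1 Proof of the lower bound

Call an instance *admissible* if it satisfies SELM$(\mathcal S,B)$. Fix an algorithm with regret at most $K'\sqrt T$ and violation at most $V$ on the admissible instances below, where $K'=K\sqrt{\log d}$.

**Paired instances.** Group the vertices of $\Delta$ into $d'=\lfloor d/2\rfloor\ge33$ pairs $(i,+),(i,-)$, for $0\le i<d'$. A leftover vertex duplicates an existing one. Each objective is linear and gives the same cost to both members of a pair. The single linear constraint has coefficient
$$
\zeta_{t,i}/2\pm\tau\quad\text{at }(i,\pm),\qquad \tau=1/(8T),
$$
where $|\zeta_{t,i}|\le1$ and $\mathbb E\zeta_{t,i}\ge0$.

Call pair $i$ *safe* if $\mathbb E\zeta_{t,i}=0$. The midpoint of a safe pair is feasible for either type of constraint. If $F_i$ is the average cost of pair $i$ on $I$, then
$$
q_I(\lambda)=\min_i\{F_i+\lambda\,\mathbb E\zeta_{t,i}/2\}-\tau|\lambda|.\tag{4}
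$$
Consequently, *if a safe pair minimizes $F_i$, the only multiplier of $I$ is zero.*

In Steps 1 and 2, $\zeta_{t,i}=0$ for $i\ne0$, and $\zeta_{t,0}\in\{\pm1\}$ has mean $\varepsilon$. Write $\mathbb E_\varepsilon$ for the resulting expectation and $x_t$ for the mass of $\mu^t$ on pair 0. When $\varepsilon=0$, all pairs are safe, so every paired objective sequence is admissible.

The next lemma uses the change of measure in Aggarwal (2026, Proposition 3.3).

**Lemma 1.** *Let $m\le T$ and $\beta\ge1/m$. Draw a paired objective sequence independently of the constraints. Suppose that every realization is admissible for all $\varepsilon\in[T^{-1/2},1]$. If $Z=\frac1m\sum_{t\le m}(1-x_t)$ satisfies $\mathbb E_0Z\le\beta$, then*
$$
64V^2\ge m\log\frac1{12\beta}.
$$

*Proof.* We may assume $12\beta<1$. Take $\varepsilon^2=m^{-1}\log(1/(4\beta))$, which lies in $[1/m,1]$. The likelihood ratio of the first $m$ samples has second moment $(1+\varepsilon^2)^m\le1/(4\beta)$ under $\mathbb E_0$. Since $Z^2\le Z$, Cauchy–Schwarz gives $\mathbb E_\varepsilon Z\le1/2$. Hence
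$$
V\ge\mathbb E_\varepsilon\sum_t\bar a(\mu^t)\ge\varepsilon m/4-1/8\ge\varepsilon m/8.\qquad\blacksquare
$$

**Step 1: the window lengths.** We hide a steady advantage of pair 0 behind fluctuations that the algorithm cannot exploit. The following lemma is proved in Section 6.1.

**Lemma 2.** *There is an absolute $c_0>0$ with the following property. Let $1\le k\le c_0m$ and $\theta=(km)^{-1/4}$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[-1,1]^{16}$. With probability at least $1/2$,*
$$
\Big\|\sum_{t\in I}\xi_t\Big\|_\infty\ge\theta|I|\quad\text{for every window }I\subseteq[m]\text{ with }|I|\le k.\tag{5}
$$

Fix $n\in[T]$, and put $k=k(n)$ and $m=\lceil n/2\rceil$. Every length in $\mathcal S$ is at most $k$ or at least $n+1\ge2m$. We claim that
$$
n\log\frac T{k(n)}\le CV^2+CT\log(2K').\tag{6}
$$
If $k>c_0m$, this follows from $m\log(T/m)\le T$. Otherwise, draw the $\xi_t$ conditionally on the event $\mathcal G$ in (5), and set the costs as follows.

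- For $t\le m$, pair 0 costs $-\theta$. Pairs $2i-1$ and $2i$ cost $\xi_{t,i}$ and $-\xi_{t,i}$, for $1\le i\le16$. Any other pair costs 0.
- For $t>m$, pair 0 costs 1 and all other pairs cost 0.

Let $I$ be a window and $I'=I\cap[m]$. The best pair other than pair 0 has total cost $-\|\sum_{t\in I'}\xi_t\|_\infty$ on $I$. Pair 0 has total cost $-\theta|I'|+|I\setminus I'|$. If $|I|\le k$, the first quantity is at most the second by (5). If $|I|\ge2m$, the first is nonpositive and the second is nonnegative. Thus every realization is admissible for every $\varepsilon\in[0,1]$.

To bound $\mathbb E_0Z$, replace all costs after slot $m$ by zero. This leaves $Z$ unchanged and is admissible at $\varepsilon=0$. The regret against the midpoint of pair 0 is then
$$
\theta mZ+N,\qquad N=\sum_{t\le m}\langle\xi_t,\delta_t\rangle,
$$
where $\delta_{t,i}$ is the mass of $\mu^t$ on pair $2i-1$ minus its mass on pair $2i$.

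Before conditioning on $\mathcal G$, the sum $N$ is a martingale with increments bounded by 1. Hence $\mathbb E_0[N^2\mid\mathcal G]\le2m$, and the regret guarantee gives
$$
\theta m\,\mathbb E_0[Z\mid\mathcal G]\le K'\sqrt T+\sqrt{2m}\le3K'\sqrt T.
$$
Lemma 1 applies with $\beta=3K'(k/T)^{1/4}(T/m)^{3/4}\ge1/m$. It yields
$$
64V^2\ge\frac m4\log\frac Tk-\frac{3m}4\log\frac Tm-m\log(36K'),
$$
which proves (6).

**Step 2: the multiplier bound.** Suppose $B\ge1$. In every slot, let pair 0 cost $-\theta$, where now $\theta=\min\{1,B/(2\sqrt T)\}$. All other pairs cost 0. For $\varepsilon\ge T^{-1/2}$ we have $\varepsilon/2>\tau$, so (4) has the unique maximizer $2\theta/\varepsilon\le B$.

At $\varepsilon=0$ and with $m=T$, the regret guarantee gives
$$
\mathbb E_0Z\le K'/(\theta\sqrt T)\le2K'/\sqrt B.
$$
Lemma 1 with $\beta=2K'/\sqrt B$ shows that
$$
T\log(2+B)\le CV^2+CT\log(2K').\tag{7}
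$$
For $B<1$, inequality (7) is trivial.

**Step 3: the dimension.** Let all objectives vanish. Put $\varepsilon^2=\log(d'/4)/(2T)$, which lies in $[1/T,1/2]$. First run the algorithm with all $\zeta_{t,i}$ independent signs of mean $\varepsilon$. Some pair $i$ receives expected average mass at most $1/d'$.

Change the mean of this pair to zero. The resulting instance is admissible. The likelihood ratio has second moment $(1-\varepsilon^2)^{-T}\le d'/4$. By Cauchy–Schwarz, pair $i$ now receives expected average mass at most $1/2$. Therefore $V\ge\varepsilon T/4-1/8\ge\varepsilon T/8$, so
$$
T\log d\le CV^2.\tag{8}
$$

Finally, $T\Psi\le T\log(2+B)+\max_n n\log(T/k(n))$ and $\log(2K')\le C\log(2K)\log d$. Combining (6)–(8) gives $T(\log d+\Psi)\le C\log(2K)V^2$. $\blacksquare$

### 3.2 Proof of the upper bound

Suppose that $u$ belongs to the set $W_n$ used in each slot of a window $I$. Sum (1) over all but the last slot of $I$, and bound the regret of that slot by 2. This gives
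$$
\sum_{t\in I}f^t(\mu^t)\le F_I(u)+\Gamma.\tag{9}
$$

Fix a run and put $e_n=\max_{\mu\in\Delta}\|\hat a_n(\mu)-\bar a(\mu)\|_2$. We define $e_n$ for all $n\le T$ from the infinite sample sequence beginning at the start of the run, however long the run lasts. If $e_n\le r_n$, then $\mathcal X\subseteq W_n$. The following lemma is proved in Section 6.2.

**Lemma 3.** *There is a function $Y\ge1$ of this sample sequence such that $\mathbb EY\le2$ and*
$$
e_n^2\le32\log(6dy_nY)/n\qquad\text{for all }n\le T.
$$

In particular, $e_n>r_n$ implies $Y>y_n^2\ge4$.

**Lemma 4.** *A run ends in a restart only if $Y>4$. Its regret against every $u\in\mathcal X$ is at most $CY\sqrt{T\log d}$, and*
$$
\sum_{t\text{ in the run}}\nu(\bar a(\mu^t))\le2\sum_{n=1}^Tr_n+CY\sqrt T.
$$

*Proof.* If $Y\le4$, then $e_n\le r_n$ for all $n$, so every $W_n$ contains $\mathcal X$. Also $\nu(\bar a(\mu))\le\nu(\hat a_n(\mu))+r_n$ for all $\mu$. Thus (9) and (2) imply (3), and no restart occurs.

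The violation bound follows by summing
$$
\nu(\bar a(\mu^t))\le r_n+e_n\le2r_n+\sqrt{32Y/n}.
$$

If $e_n\le r_n$ throughout the run, (9) bounds its regret by $\Gamma$. Otherwise, let $n_0$ be the first index with $e_{n_0}>r_{n_0}$, and put $k=k(n_0)\le n_0$. Then
$$
(2+B)T/k=y_{n_0}<\sqrt Y.\tag{10}
$$
If $k\notin\mathcal S$, then $k=1$, and the regret is at most $2T\le\sqrt Y$.

Suppose that $k\in\mathcal S$. Remove the last slot of the run, at a cost of 2. Starting from the right, divide the remaining slots into windows of length $k$ and an initial piece of length less than $k$. The initial piece precedes $n_0$, so its regret is at most $\Gamma$.

Each of the windows passed test (3). Since $\nu(\hat a_n(u))\le e_n$, a window ending at index $n$ has regret at most $\Gamma+Bk(e_n+r_n)$. Here $n\ge k$, so $k(n)\ge k$ and $y_n\le y_{n_0}<\sqrt Y$. Both $e_n$ and $r_n$ are therefore at most $\sqrt{32\log(6dY^{3/2})/n}$.

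The windows are disjoint, so the sum of $k/\sqrt n$ over their endpoints is at most $\sum_{j\le T}j^{-1/2}\le2\sqrt T$. The regret of the run is thus at most
$$
2+(T/k+1)\Gamma+4B\sqrt{32T\log(6dY^{3/2})}.
$$
By (10), both $T/k$ and $B$ are at most $\sqrt Y$. The claim follows. $\blacksquare$

The start of a run is determined by earlier samples. Conditionally on the run starting, its samples are again i.i.d., so $\mathbb EY\le2$ and $\mathbb P(Y>4)\le1/2$. The $i$th run therefore occurs with probability at most $2^{1-i}$. Summing Lemma 4 over the runs gives
$$
\mathrm{Reg}\le C\sqrt{T\log d},\qquad
\mathbb E\sum_t\nu(\bar a(\mu^t))\le C\sum_{n=1}^T\sqrt{\log(dy_n)/n}.
$$

For the last inequality of Theorem 1, note that $y_n$ is constant on each of at most $|\mathcal S|+1$ intervals. An interval ending at $n$ contributes at most $2\sqrt{n\log(dy_n)}\le2\sqrt{T(\log d+\Psi)}$ to the sum. $\blacksquare$

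## 4 The convex constraint case

Algorithm 1 relies on estimating $\bar a$ uniformly over $\Delta$. Such an estimate is unavailable for general convex constraints in high dimension. We show that the multiplier assumption then gives no improvement, and that the following first-order method is optimal.

**Algorithm 2.** Set $\eta=\frac1{14}\sqrt{\log T/(RT)}$, $Q_1=1$ and $\lambda_1=0$, and choose $\mu^1\in\Delta$. In slot $t$:

1. Play $\mu^t$ and compute
$$
v_t=Q_t\sum_i\lambda_{t,i}\nabla a_i^t(\mu^t),\qquad U_t=\sum_{j\le t}Q_j^2,\qquad \alpha_t=\Big(\frac1R\sum_{j\le t}(1+Q_j)^2\Big)^{1/2}.
$$
2. Let $\mu^{t+1}$ minimize $\langle\nabla f^t(\mu^t)+v_t,\mu\rangle+\alpha_tD(\mu,\mu^t)$ over $\Delta$.
3. Let $\lambda_{t+1}$ be the Euclidean projection of $\lambda_t+a^t(\mu^t)/\sqrt T$ onto $\{\lambda\in\mathcal K:\|\lambda\|_2\le1\}$.
4. With $\psi_t=6Q_t\sqrt{R/U_t}$, set
$$
Q_{t+1}=Q_t\big(1+\eta(\langle\lambda_t,a^t(\mu^t)\rangle-\psi_t)\big).
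$$

This algorithm combines known devices. Exponential constraint weights come from Sinha and Vaze (2024). The correction $\psi_t$ follows K. Yu et al. (2026) and Aggarwal (2026). Learning a direction and a magnitude separately follows Cutkosky and Orabona (2018). The main new statement is part (a) below.

**Theorem 2.**

*(a) Let $T$ exceed an absolute constant and let $T^4\le d\le e^{\sqrt T}$. Consider the instances that have one convex inequality constraint, have objectives depending on past samples, and satisfy SELM$([T],0)$. Every algorithm with $\mathrm{Reg}\le T^{0.9}$ on all of them has*
$$
\mathrm{Vio}\ge c\sqrt{T\log d\,\log T}
$$
*on at least one.*

*(b) For $T,d\ge3$, Algorithm 2 has $\mathrm{Reg}\le C\sqrt{T\log d}$ and $\mathrm{Vio}\le C\sqrt{T\log d\,\log T}$ on every instance satisfying Assumption 1.*

In the range of (a), $\sqrt{T\log d}\le T^{3/4}$. The two parts therefore determine the minimax violation at regret $O(\sqrt{T\log d})$ for every $\mathcal S$ and $B$. Part (b) is proved in Section 6.5.

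### 4.1 Proof of the lower bound

The objectives repeatedly lead the algorithm to a region about which all earlier constraint samples are silent. Hiding such regions in a maximum over exponentially many codewords is an idea of Feldman (2016). Increasing the stakes from phase to phase is familiar from lower bounds for bandits with knapsacks (Immorlica et al., 2019).

We need the following lemma, proved in Section 6.4. Related inclusions for random sign vectors are due to Giannopoulos and Hartzoulaki (2002).

**Lemma 5.** *For positive integers $\ell,r$, there is a set $\mathcal U\subseteq\{\pm1\}^{\ell r}$ of size at most $C2^\ell r^2$ whose convex hull contains $[-\varepsilon,\varepsilon]^{\ell r}$, where $\varepsilon=(3r)^{-1/2}$.*

**Parameters.** Put
$$
J=\Big\lceil\frac{\log T}{100}\Big\rceil,\quad m=\Big\lfloor\frac TJ\Big\rfloor,\quad
\ell=\Big\lfloor\frac{\log_2d}5\Big\rfloor,\quad r=\Big\lceil\frac{2m}\ell\Big\rceil,\quad n=\ell r,\quad\tau=\frac1{8T}.
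$$
Take $\mathcal U$ and $\varepsilon$ from Lemma 5. We have $n\ge2m$. For large $T$ we also have $\ell\le m$, and hence $\varepsilon\ge\frac13\sqrt{\ell/m}$.

Let $N=6T$. By the Gilbert–Varshamov bound, $\{\pm1\}^N$ contains at least $e^{N/8}>2^T$ words with pairwise Hamming distance at least $N/4$. Assign a different word $b(w)$ to every nonzero $w\in\mathbb F_2^T$.

**The simplex.** Index the vertices by $([N]\times\{\pm1\})\times\mathcal U$. This uses at most $CT^3d^{1/5}\le d$ vertices, and any others are duplicates. For $\mu\in\Delta$, let $z(\mu)$ be its marginal on $[N]\times\{\pm1\}$. Let $\pi(\mu)\in[-1,1]^n$ be the mean of its $\mathcal U$-component.

Let $z^w$ be uniform on $\{(i,b(w)_i):i\in[N]\}$. Let $\phi_w(\mu)$ be the mass that $z(\mu)$ puts outside this set. Both $\pi$ and $\phi_w$ are linear in $\mu$.

**The constraint.** An instance has a hidden sign vector $\sigma_w\in\{\pm1\}^n$ for each $w$. The sample $\gamma^t=(i_t,\chi_t)$ is uniform on $[n]\times\mathbb F_2^T$. Define
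$$
a^t(\mu)=\frac1{10}\max_{w:\ \langle\chi_t,w\rangle=1}\big[\varepsilon-\sigma_{w,i_t}\pi_{i_t}(\mu)-8\varepsilon\phi_w(\mu)\big]_+-\tau .
$$
The inner product is over $\mathbb F_2$, and an empty maximum is zero. This function is convex and satisfies the bounds of Assumption 1.

By Lemma 5, there is a product distribution $u^w\in\Delta$ with $z(u^w)=z^w$ and $\pi(u^w)=\varepsilon\sigma_w$. At $u^w$, the term indexed by $w$ vanishes. Every other term vanishes because $\phi_{w'}(u^w)\ge1/4$ for $w'\ne w$. Thus $a^t(u^w)=-\tau$ for every sample.

**The objectives.** Divide the first $Jm$ slots into $J$ phases of length $m$. At the start of phase $j$, let $w_j$ be the first nonzero vector, in a fixed order, that is orthogonal to all earlier $\chi_t$. It exists because there are fewer than $T$ earlier samples. During phase $j$, use
$$
f^t(\mu)=\theta_j\phi_{w_j}(\mu)+\tfrac12\min_{z'\in\mathcal Z}\|z(\mu)-z'\|_1,\qquad\theta_j=\tfrac12\,33^{\,j-J},
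$$
where $\mathcal Z$ is the convex hull of the $z^w$. These objectives are convex, nonnegative and 1-Lipschitz for $\|\cdot\|_1$. *Instance $j$* uses them through phase $j$ and has zero objectives afterwards.

Each objective depends only on $z(\mu)$ and is linear on $\mathcal Z$. Since $\theta_j\le1/2$, it does not increase when $z(\mu)$ is replaced by a nearest point of $\mathcal Z$. Every $F_I$ therefore attains its minimum over $\Delta$ at some $u^w$. It follows that $q_I(\lambda)\le q_I(0)-\tau\lambda$ for $\lambda\ge0$. All these instances satisfy SELM$([T],0)$.

**Low regret keeps $\phi_{w_j}$ small.** In instance $j$, the feasible decision $u^{w_j}$ has total cost at most $m\sum_{i<j}\theta_i\le m\theta_j/32$. Since $33^{J-1}\le T^{0.035}$, we have $T^{0.9}\le m\theta_j/32$ for large $T$. The regret guarantee and the nonnegativity of the costs give
$$
\frac1m\,\mathbb E\sum_{t\text{ in phase }j}\phi_{w_j}(\mu^t)\le\frac1{16}.\tag{11}
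$$
Instances $j$ and $J$ agree through phase $j$. Hence (11) holds in instance $J$, for every $j$ and every choice of the hidden signs.

**Small $\phi_{w_j}$ forces violation.** Draw all hidden signs independently and uniformly. Say that slot $t$ *reveals* $\sigma_{w,i_t}$ for every $w$ with $\langle\chi_t,w\rangle=1$. Let $\mathcal H_t$ be generated by the algorithm's randomness, the samples before slot $t$, and the signs they reveal. Then $\mu^t$ is $\mathcal H_t$-measurable, and the unrevealed signs are conditionally uniform.

No entry of $\sigma_{w_j}$ is revealed before phase $j$, and at most $m\le n/2$ entries are revealed during it. Consider a slot $t$ of this phase. With conditional probability at least $1/4$, we have $\langle\chi_t,w_j\rangle=1$ and the entry $\sigma_{w_j,i_t}$ is still unrevealed. Keeping only the term $w_j$ in the maximum and applying Jensen's inequality to this sign gives
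$$
\mathbb E[a^t(\mu^t)\mid\mathcal H_t]\ge\frac\varepsilon{40}\big[1-8\phi_{w_j}(\mu^t)\big]_+-\tau .
$$

After the last phase, $a^t\ge-\tau$. For each fixed choice of signs, $\mathbb E\bar a(\mu^t)=\mathbb Ea^t(\mu^t)$. By (11), the violation in instance $J$, averaged over the signs, is at least
$$
\frac{\varepsilon Jm}{80}-\frac18\ \ge\ \frac{J\sqrt{\ell m}}{240}-\frac18\ \ge\ c\sqrt{T\log d\,\log T}.
$$
Some choice of signs attains this bound. $\blacksquare$

## 5 Conclusions

For affine constraints in fixed dimension $d\ge66$, bounding the multipliers on windows of length $\sqrt T$ does not improve the order of the minimax violation. Each additional well-chosen length adds one iteration of the logarithm. For convex constraints with history-dependent objectives and $T^4\le d\le e^{\sqrt T}$, no choice of windows improves on $\sqrt{T\log d\log T}$.

Two gaps remain. For an arbitrary prescribed $\mathcal S$, the bounds of Theorem 1 may differ by a factor $O(|\mathcal S|+1)$. The product lower bound uses history dependence, and we do not know whether it holds for oblivious objectives.

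## 6 Supplement

### 6.1 Proof of Lemma 2

Assume $c_0\le1/2$ and write $S_t=\sum_{j\le t}\xi_j$. Fix a power of two $\ell\le k$, and consider the windows $(s,t]$ with $\ell\le t-s<2\ell$. Put
$$
\kappa=\ell/m,\qquad w=\lceil\kappa\ell\rceil,\qquad h=\kappa^{1/4}\sqrt\ell\ge\theta\ell .
$$
Let a prime denote rounding down to a multiple of $w$. Rounding moves an integer by at most $w-1<\kappa\ell$. There are at most $m/w+1\le2\kappa^{-2}$ multiples of $w$ in $[0,m]$.

By Hoeffding's maximal inequality in each of the 16 coordinates,
$$
\mathbb P\Big(\max_{t\le m}\|S_t-S_{t'}\|_\infty>h\Big)\le64\kappa^{-2}\exp(-\kappa^{-1/2}/2)\le C\kappa .
$$
Outside this event, a window $(s,t]$ violating (5) gives $\|S_{t'}-S_{s'}\|_\infty\le4h$, with $\ell/2\le t'-s'\le3\ell$. There are at most $6\kappa^{-3}$ such pairs $(s',t')$.

A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ (Lovász and Vempala, 2007). A sum of $j$ independent uniform variables on $[-1,1]$ therefore has density at most $\sqrt{3/j}$. Hence each pair has probability at most $(Ch/\sqrt\ell)^{16}\le C\kappa^4$.

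The failure probability at scale $\ell$ is thus at most $C\kappa$. Summing over the powers of two $\ell\le k$ gives $Ck/m$, which is at most $1/2$ if $c_0$ is small. $\blacksquare$

### 6.2 Proof of Lemma 3

For $N$ independent centered vectors of Euclidean norm at most 2, the norm of their sum exceeds $x$ with probability at most $2\exp(-x^2/(8N))$ (Pinelis, 1994, Theorem 3.5).

Let $\delta_j$ be the uniform error of the average of the first $2^j$ constraint functions. The functions are affine, so this error is attained at a vertex. A union bound gives $\mathbb P(\delta_j>x)\le2d\exp(-2^jx^2/8)$. Consequently,
$$
\mathbb E\exp(2^j\delta_j^2/16)\le1+\int_1^\infty\frac{2d}{v^2}\,\mathrm dv\le3d .
$$
Put
$$
X=\sum_{j\ge0:\,2^j\le T}\frac{2^j}T\exp(2^j\delta_j^2/16),\qquad Y=\max\{1,X/(6d)\}.
$$
Then $\mathbb EX\le6d$ and $\mathbb EY\le2$. For $n\ge2$, the estimate $\hat a_n$ uses $2^j\ge n/2$ samples. Since $y_n\ge2T/n$,
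$$
\exp(ne_n^2/32)\le(2T/n)X\le6dy_nY .
$$
For $n=1$, the claim follows from $e_1\le1$. $\blacksquare$

### 6.3 Proof of Corollary 1

For $\mathcal S=\{k\}$,
$$
\Psi=\max\Big\{\log\frac{(2+B)T}k,\ \frac{k-1}T\log((2+B)T)\Big\}\asymp\log\frac{(2+B)T}k+\frac kT\log T .
$$
Theorem 1 now gives (a).

For the lower bound in (b), let $k_1>\dots>k_{p'}$ be the elements of $\mathcal S\setminus\{1\}$, where $p'\le p$. Put $x_0=1$, $x_i=T/k_i$ and $x_{p'+1}=T$. Taking $n=T$ and $n=k_i-1\ge k_i/2$ in the definition of $\Psi$ gives
$$
\Psi\ge\log(2+B),\qquad \log x_{i+1}\le2\Psi x_i\quad(0\le i\le p').
$$
The numbers $u_i=4\Psi x_i$ exceed 1 and satisfy $u_{i+1}\le u_ie^{u_i/2}\le e^{u_i}$. Since $T\le u_{p'+1}$,
$$
\log^{(p+1)}T\le\log^{(p'+1)}T\le u_0=4\Psi .
$$
The lower bound follows from Theorem 1.

For the upper bound, put $v_j=\log^{(j)}T$ and $\kappa_j=\lceil T/v_j^2\rceil$, so that $\kappa_0=1$. Take $\mathcal S=\{\kappa_1,\dots,\kappa_p\}$. The sum in Theorem 1 is at most
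$$
2\sqrt{T\log(d(2+B))}+\sum_{n=1}^T\sqrt{\log(T/k(n))/n}.
$$
For $1\le j\le p+1$ and $n\ge\kappa_{j-1}$, we have $\log(T/k(n))\le2v_j$.

For $j\le p$, the range $\kappa_{j-1}\le n<\kappa_j$ thus contributes at most $2\sqrt{2T/v_j}$, and it is empty if $v_{j-1}=1$. Whenever $v_j>1$, we have $v_{j-1}=e^{v_j}\ge2v_j$. These contributions therefore sum to at most $C\sqrt T$. The remaining range $n\ge\kappa_p$ contributes at most $2\sqrt{2Tv_{p+1}}$. $\blacksquare$

### 6.4 Proof of Lemma 5

There is a multiset $\mathcal U_0\subseteq\{\pm1\}^r$ of size at most $Cr^2$ whose uniformly random element has 4-wise independent unbiased coordinates (Alon et al., 1986). Let
$$
\mathcal U=\{(s_1u,\dots,s_\ell u):u\in\mathcal U_0,\ s\in\{\pm1\}^\ell\}.
$$
For $x\in\mathbb R^r$ and uniform $u\in\mathcal U_0$, the variable $\langle u,x\rangle$ has second moment $\|x\|_2^2$ and fourth moment at most $3\|x\|_2^4$. Hölder's inequality gives
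$$
\mathbb E|\langle u,x\rangle|\ge\|x\|_2/\sqrt3\ge\varepsilon\|x\|_1 .
$$
For $x=(x^1,\dots,x^\ell)\in\mathbb R^{\ell r}$, it follows that
$$
\max_{v\in\mathcal U}\langle v,x\rangle=\max_{u\in\mathcal U_0}\sum_j|\langle u,x^j\rangle|\ge\varepsilon\|x\|_1 .
$$
The right side is the support function of the cube, which proves the inclusion. $\blacksquare$

### 6.5 Proof of Theorem 2(b)

Put $s_t=\langle\lambda_t,a^t(\mu^t)\rangle-\psi_t$. Since $|s_t|\le7\sqrt R$, we have
$$
|\eta s_t|\le\tfrac12\sqrt{\log T/T}\le\tfrac12 .
$$
In particular, $Q_t>0$. Cauchy–Schwarz gives $\|v_t\|_\infty\le Q_t$.

**Regret bound.** Consider mirror descent on vectors $p_t$ with $\|p_t\|_\infty\le b_t$, using the parameters $(\sum_{j\le t}b_j^2/R)^{1/2}$. Summing (1) shows that its iterates $x^t$ satisfy
$$
\sum_{t\le n}\langle p_t,x^t-u\rangle\le2\Big(R\sum_{t\le n}b_t^2\Big)^{1/2}\qquad(u\in\Delta,\ n\le T).\tag{12}
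$$

Let $\bar v_t$ be the expectation of $v_t$ given the earlier samples. It is a subgradient of $Q_t\langle\lambda_t,\bar a(\cdot)\rangle$ at $\mu^t$. For every $u\in\mathcal X$, therefore,
$$
\langle\bar v_t,\mu^t-u\rangle\ge Q_t\langle\lambda_t,\bar a(\mu^t)\rangle .
$$

The benchmark may depend on the samples. To handle this, we use the auxiliary sequence of Nemirovski et al. (2009). Let $\tilde\mu^t$ be the mirror descent iterates for $p_t=\bar v_t-v_t$ and $b_t=2Q_t$. Apply (12) to this sequence, and to Algorithm 2 with $b_t=1+Q_t$. For all $u\in\mathcal X$, this gives
$$
\sum_{t\le n}\big[f^t(\mu^t)-f^t(u)+Q_t\langle\lambda_t,\bar a(\mu^t)\rangle\big]
\le2\sqrt{RT}+6\sqrt{RU_n}+\sum_{t\le n}\langle\bar v_t-v_t,\mu^t-\tilde\mu^t\rangle .
$$
The last sum has mean zero and does not involve $u$. Moreover,
$$
\sum_{t\le n}Q_t\psi_t\ge6\sqrt{RU_n},\qquad \sum_{t\le n}Q_ts_t=(Q_{n+1}-1)/\eta .
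$$
Maximize over $u$ and take expectations. Since $Q_t,\lambda_t,\mu^t$ are determined by earlier samples, we obtain
$$
\mathbb E\Big[\sum_{t\le n}f^t(\mu^t)-\min_{\mathcal X}F_{[n]}\Big]+\frac{\mathbb EQ_{n+1}-1}\eta\le2\sqrt{RT}.\tag{13}
$$
At $n=T$, this yields $\mathrm{Reg}\le2\sqrt{RT}+1/\eta\le16\sqrt{RT}$.

**Constraint violations.** The first term of (13) is at least $-2T$, so $\mathbb EQ_t\le2T$ for all $t\le T+1$. Since $U_T\le(\sum_{t\le T}Q_t)^2$, Jensen's inequality bounds both $\mathbb E\log Q_{T+1}$ and $\mathbb E\log U_T$ by $C\log T$. Also,
$$
\sum_t\psi_t^2=36R\sum_tQ_t^2/U_t\le36R(1+\log U_T),
$$
so $\mathbb E\sum_t\psi_t\le C\sqrt{RT\log T}$.

The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\eta\sum_ts_t\le\log Q_{T+1}+\frac14\log T$. Hence
$$
\mathbb E\sum_t\langle\lambda_t,a^t(\mu^t)\rangle\le C\sqrt{RT\log T}.
$$
The regret bound for projected gradient ascent, applied to $\lambda_t$, is
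$$
\nu\Big(\sum_ta^t(\mu^t)\Big)\le\sum_t\langle\lambda_t,a^t(\mu^t)\rangle+\sqrt T .
$$
Finally, orthogonality of martingale increments gives $\mathbb E\|\sum_t(a^t-\bar a)(\mu^t)\|_2\le\sqrt T$. Thus $\mathrm{Vio}\le C\sqrt{RT\log T}$. Substituting $R=e^2\log d$ completes the proof. $\blacksquare$
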